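\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\usepackage{enumitem}

\allowdisplaybreaks
\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\Nn}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rad}{\operatorname{Rad}}
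\newcommand{\Breg}{\mathsf B}

\title{Sharp dimension-free generalization bounds for subspace clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \((k,j,z)\)-clustering one fits \(k\) subspaces of dimension \(j\) to a
distribution on the Euclidean unit ball, and pays the \(z\)-th power of the
distance to the nearest subspace. Bucarelli, Larsen, Schwiegelshohn and Toftrup
asked for optimal generalization bounds for all these objectives. We prove
that, for every \(z\ge1\) and in every ambient dimension, empirical risk
minimization on \(n\) observations has excess risk
\[
 O_z\left(\sqrt{\frac{kj\log(2k)}{n}}\right).
\]
Their bound has \(kj^2\log(jn)\log^3n\) in the numerator. We also prove a
minimax lower bound with \(kj\min\{j,\log(2k)\}\) in the numerator. It holds for
all \(k,j\) when \(z\le2\), and for \(k,j\) above constants when \(z>2\). Thus the
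rate is determined up to a constant once \(j\ge\log(2k)\), and up to a factor
\(\sqrt{\log(2k)/j}\) otherwise. The upper bound also covers affine flats, and
hence \(k\)-median.

For the upper bound, we partition the cube of Rademacher signs, splitting a
cell whenever a convex potential gains more than the entropy of the split. When
no split remains, all distances are sub-Gaussian inside each cell. The index of
the nearest subspace then costs \(\log k\) once for the whole chain of
partitions. For the lower bound, we construct a distribution whose optimal
solutions can exchange order \(kj\) directions freely among the subspaces.
\end{abstract}

\section{Introduction and overview of the argument}
\label{sec:introduction}

The objective studied here is
\[
 R_P(U_1,\ldots,U_k)=\E_{X\sim P}\min_{a\le k}\dist(X,U_a)^z,
 \qquad \dim U_a\le j.
\]
The case \(z=2\) is projective clustering, and \(z=1\) is its robust
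counterpart. Affine flats of dimension zero give \(k\)-means and \(k\)-median.
We want the excess risk achievable from \(n\) observations, uniformly in the
ambient dimension. We first describe the question and the two mechanisms that
answer it. Formal statements are in Section~\ref{sec:definitions}.

\subsection{What was left open}

For \(k\)-means the answer is known. Bartlett, Linder and Lugosi~\cite{BLL98}
proved a lower bound of order \(\sqrt{k/n}\). Successive upper bounds
\cite{BDL08,FMN16,AC21} led to the rate \(\sqrt{k\log k/n}\) of Cohen-Addad,
Lattanzi and Schwiegelshohn~\cite{CLS25}, which was recently shown to be
optimal~\cite{Opt26}.

For subspaces and \(z=2\), Fefferman, Mitter and Narayanan~\cite{FMN16} obtained
\(\sqrt{kj/n}\) up to logarithmic factors that grow with \(n\). Bucarelli,
Larsen, Schwiegelshohn and Toftrup~\cite{BLST23} asked whether optimal bounds
can be obtained for all \((k,j,z)\) objectives. For constant \(z\) they proved
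\[
 O\left(\sqrt{\frac{kj^2\log(jn)\log^3n}{n}}\right)\ \text{for subspaces},
 \qquad
 O\left(\sqrt{\frac{k\log^4n}{n}}\right)\ \text{for points},
\]
together with a lower bound \(\Omega(\sqrt{kj/n})\) for \(z=2\). This leaves open
the power of \(j\) when the loss is not Lipschitz in the squared distance, that
is, for \(z<2\). For every \(z\), it also leaves open which logarithms are
necessary. We show that the first power of \(j\) suffices and that no
\(\log n\) is needed. We also show that for \(j\ge\log(2k)\) the factor
\(\log k\) is needed, and that it multiplies \(j\).

\subsection{The geometry of one refinement}

Let \(\xi\in\{-1,1\}^n\) be uniform, and choose subspaces that maximize the
correlation of their loss vector with \(\xi\). Write \(N_a\) for the projector
onto \(U_a^\perp\), so that \(\dist(x,U_a)^2=x^\top N_ax\). We reveal
information about \(\xi\) by refining a partition of the cube. As we do so, the
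von Neumann entropy of the conditional means of the \(N_a\) falls by at most
\(kj\) in total.

At scale \(\sigma\), split a cell whenever this potential falls by more than
\(\sigma^2\) times the entropy of the split. When the process stops, no event of
conditional probability \(p\) can move a root-mean-square distance by more than
\(\sigma\sqrt{\log(e/p)}\). Every distance is therefore sub-Gaussian at scale
\(\sigma\) in every cell.

The loss involves only the nearest subspace. Its fluctuation at a given scale
is controlled by the information about the nearest index that is revealed at
that scale, and these amounts add up to at most \(\log k\). Running through
\(T\) dyadic scales thus costs \(\sqrt{kj(T+\log k)/n}\).

We can afford \(T\) of order \(\log k\). At that resolution, distances larger
than \(1/k\) can be linearized with a parameter of mean squared norm \(O(kj)\).
After linearization each direction matters at only \(O(\log k)\) scales, which
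removes the dependence on the number of remaining scales.

\subsection{Why the dimension and the logarithm multiply}

Most of the mass of our hard distribution forces the \(a\)-th subspace to
contain, approximately, a prescribed pattern of shared directions. A constant
fraction of its dimensions remains free. The rest of the mass supplies order
\(kj\) further directions to fill the free dimensions. The distribution is
symmetric in these directions, so they can be permuted at no cost. A small
perturbation gives each of them a preferred pattern, and the learner has to
recover order \(\min\{j,\log k\}\) bits per direction.

\subsection{How the pieces fit together}

\begin{enumerate}
\item Section~\ref{sec:splitting} develops the splitting procedure and bounds
the Rademacher correlation of any vector whose increments are controlled by
selected linear functionals.
\item Section~\ref{sec:upper} treats in turn the coarse scales, the fine scales,
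and the distances below \(1/k\), and deduces the upper bound.
\item Section~\ref{sec:lower} proves the lower bound.
\end{enumerate}

Several ingredients come from earlier work. Charging the binary entropy of a
split to the resulting drop in variance is a technique used by Hanneke and
Kontorovich~\cite{HK26} for support vector machines;
Lemma~\ref{lem:split} applies such a charge to arbitrary events and convex
potentials. Lemma~\ref{lem:select} is a weighted form of the selection-bias
inequality of Russo and Zou~\cite{RZ20}. Lemma~\ref{lem:chain} is chaining with
information in place of covering numbers, as in Asadi, Abbe and
Verd\'u~\cite{AAV18}; Appert and Catoni~\cite{AC21} used a PAC-Bayesian chain for
\(k\)-means. Assigning eigendirections to scales is the usual way to chain an
ellipsoid~\cite{T21}. None of the cited clustering bounds is used in the proofs.

\section{Notation, models, and theorem statements}
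\label{sec:definitions}

\subsection{Conventions}

We write \([n]=\{1,\ldots,n\}\), and logarithms are natural unless a base is
shown. The norm \(\norm\cdot\) is Euclidean for vectors and Frobenius for
matrices, and \(\preceq\) is the positive semidefinite order. The notation
\(a\lesssim b\) means \(a\le Cb\) for a universal constant \(C\). For a bounded
set \(F\subseteq\R^n\) and uniform \(\xi\in\{-1,1\}^n\), put
\[
 \Rad(F):=\E\sup_{f\in F}\ip{\xi}{f}.
\]

\subsection{The clustering model}

Let \(P\) be a probability law on the unit ball of \(\R^d\), and let \(P_n\) be
the empirical law of \(n\) independent observations. For a tuple
\(\U=(U_1,\ldots,U_k)\) of affine subspaces, define
\[
 \dist(x,\U):=\min_{a\le k}\dist(x,U_a),
 \qquad
 R_P(\U):=\int\dist(x,\U)^z\,P(dx).
\]
Let \(\mathrm{Lin}_{k,j}\) consist of the tuples of linear subspaces of dimension
at most \(j\). Let \(\mathrm{Aff}_{k,j}\supseteq\mathrm{Lin}_{k,j}\) consist of the
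tuples of affine subspaces of dimension at most \(j\) that meet the unit ball.
The last requirement costs nothing: moving a flat toward the origin until it
touches the ball does not increase its distance to any point of the ball.

The minimax excess risk is
\[
 \mathcal E_z(k,j,d,n)
 :=
 \inf_{\widehat\U}\sup_P
 \left(\E R_P(\widehat\U)-\min_{\U\in\mathrm{Lin}_{k,j}}R_P(\U)\right),
\]
where the infimum is over all, possibly randomized, estimators with values in
\(\mathrm{Lin}_{k,j}\).

\subsection{Residual forms}

For \(m\ge1\), let \(\Nn_m\) be the convex set of symmetric matrices, of a given
size, such that
\[
 0\preceq N\preceq2I,
 \qquad
 \tr|I-N|\le m.
\]
The \emph{residual} of \(x\) under \(N\) is \(r_N(x):=\sqrt{x^\top Nx}\). If \(N\)
projects onto the orthogonal complement of a \(j\)-dimensional subspace \(U\),
then \(N\in\Nn_j\) and \(r_N(x)=\dist(x,U)\). Eigenvalues up to \(2\) are allowed
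in order to include affine flats.

\subsection{Partitions of the sign cube}

In Sections~\ref{sec:splitting} and~\ref{sec:upper}, random variables are
functions on \(\Omega=\{-1,1\}^n\) with the uniform law, and
\(\xi(\omega)=\omega\). We identify a partition \(\M\) of \(\Omega\) with the
algebra it generates, so \(\M\subseteq\M'\) means that \(\M'\) is finer. The
Shannon entropy of \(\M\) is \(H(\M)\). For a random vector \(f\in\R^n\), put
\[
 D_f(\M):=\left(\E\norm{f-\E[f\mid\M]}^2\right)^{1/2}.
\]
If \(\omega\) is uniform and \(\omega'\) is drawn uniformly from the cell of
\(\omega\), then
\begin{equation}
 D_f(\M)^2=\sum_{i=1}^n\E\bigl(f_i(\omega')-f_i(\omega)\bigr)_+^2 .
 \label{eq:replica}
\end{equation}
Let \(v\ge0\) be \(\M\)-measurable. We say that a real random variable \(Y\) has
\emph{proxy \(v\) given \(\M\)} if
\[
 \Pp(Y^2>uv\mid\M)\le2e^{1-u}\qquad(u\ge0).
\]

\subsection{Main results}

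\begin{theorem}[Uniform risk bound]
\label{thm:upper}
There is a universal constant \(C\) such that, for all \(d,k,n\ge1\), \(j\ge0\),
\(z\ge1\), \(\delta\in(0,1)\) and every \(P\), with probability at least
\(1-\delta\),
\[
 \boxed{
 \sup_{\U\in\mathrm{Aff}_{k,j}}|R_P(\U)-R_{P_n}(\U)|
 \le
 Cz2^z\sqrt{\frac{k(j+1)\log(2k)+\log(1/\delta)}{n}}.}
\]
The expectation of the supremum satisfies the same bound without the term
\(\log(1/\delta)\).
\end{theorem}

Taking \(j=0\) and \(z=1\) gives the rate \(\sqrt{k\log(2k)/n}\) for
\(k\)-median.

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
For every \(z\ge1\) there are constants \(c_z>0\) and \(k_z\) with the following
property. Let \(k,j,n\ge1\) and \(d\ge2kj\). If \(z>2\), assume also that
\(k\ge k_z\) and \(j\ge16\). Then
\[
 \boxed{
 \mathcal E_z(k,j,d,n)
 \ge
 c_z\min\left\{1,\sqrt{\frac{kj\min\{j,\log(2k)\}}{n}}\right\}.}
\]
\end{theorem}

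\begin{corollary}[Exact order]
\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:lower}, if \(j\ge\log(2k)\), then, up to
constants depending only on \(z\),
\[
 \mathcal E_z(k,j,d,n)\asymp\min\left\{1,\sqrt{\frac{kj\log(2k)}{n}}\right\},
\]
and every empirical risk minimizer attains this order.
\end{corollary}

\begin{proof}
The excess risk of an empirical minimizer over \(\mathrm{Lin}_{k,j}\) is at most
\(1\), and at most twice the supremum in Theorem~\ref{thm:upper}.
Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

Theorem~\ref{thm:upper} is derived from the following statement about a fixed
set of points.

\begin{theorem}[Complexity of the smallest residual]
\label{thm:rad}
For all \(x_1,\ldots,x_n\) in the unit ball and all \(k,m\ge1\),
\[
 \boxed{
 \E\sup_{N_1,\ldots,N_k\in\Nn_m}
 \sum_{i=1}^n\xi_i\min_{a\le k}r_{N_a}(x_i)
 \lesssim\sqrt{nkm\log(2k)}.}
\]
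\end{theorem}

\section{From entropy splitting to selected linear functionals}
\label{sec:splitting}

\subsection{Splitting, selecting, and chaining}

For a differentiable convex function \(\Phi\), write
\(\Breg_\Phi(u,v):=\Phi(u)-\Phi(v)-\ip{\nabla\Phi(v)}{u-v}\ge0\). For a random
element \(W\) of its domain and an event \(B\), write \(W_B:=\E[W\mid B]\).

\begin{lemma}[Splitting against a convex potential]
\label{lem:split}
Every partition \(\M\) has a refinement \(\M'\) such that
\begin{equation}
 H(\M')-H(\M)\le\E\Phi(\E[W\mid\M'])-\E\Phi(\E[W\mid\M]),
 \label{eq:split-cost}
\end{equation}
and such that, for every cell \(C\) of \(\M'\) and every nonempty \(B\subseteq C\),
\begin{equation}
 \boxed{\Breg_\Phi(W_B,W_C)\le\log\frac{e}{\Pp(B\mid C)}.}
 \label{eq:split-stop}
\end{equation}
The function \(\Phi\) may depend on the cell of \(\M\).
\end{lemma}

\begin{proof}
Start from \(\M\). Suppose that a current cell \(C\) and a subset \(B\) violate
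\eqref{eq:split-stop}, and put \(p=\Pp(B\mid C)\). Then \(p<1\). Replace \(C\) by
\(B\) and \(C\setminus B\). The entropy increases by \(\Pp(C)\) times the binary
entropy of \(p\), hence by at most \(\Pp(C)\,p\log(e/p)\). The expected potential
increases by
\[
 \Pp(C)\bigl(p\,\Breg_\Phi(W_B,W_C)+(1-p)\,\Breg_\Phi(W_{C\setminus B},W_C)\bigr)
 >\Pp(C)\,p\log\frac ep .
\]
So each split preserves \eqref{eq:split-cost}. The process stops because
\(\Omega\) is finite.
\end{proof}

Condition \eqref{eq:split-stop} will give proxies for fixed functionals. The
next lemma handles a functional chosen by a random label.

\begin{lemma}[The price of a random label]
\label{lem:select}
Let \(\M\subseteq\M'\). For \(a\) in a finite set, let \(Y_a\) be
\(\M'\)-measurable with proxy \(v_a\) given \(\M\), and let \(\bar v_a\ge v_a\) be
\(\M\)-measurable. Let \(A\) be any random label, and put
\(\pi(a)=\Pp(A=a\mid\M)\) and \(\pi'(a)=\Pp(A=a\mid\M')\). Then
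\[
 \boxed{
 \E Y_A^2\le4\,\E v_A+2\,\E\left[\bar v_A\log\frac{\pi'(A)}{\pi(A)}\right],}
\]
and the last expectation is nonnegative. Also \(\E[Y_a^2\mid\M]\le4v_a\) for
each fixed \(a\).
\end{lemma}

\begin{proof}
Work inside one cell of \(\M\), and fix \(a\) with \(\pi(a)>0\). The quantity
\[
 \kappa_a:=\E\left[\log\frac{\pi'(a)}{\pi(a)}\Bigm|A=a\right]
\]
is a relative entropy, because conditioning on \(A=a\) reweights the cells of
\(\M'\) by \(\pi'(a)/\pi(a)\). Hence \(\kappa_a\ge0\). If \(v_a=0\), then
\(Y_a=0\). Otherwise
\[
 \E e^{Y_a^2/(2v_a)}\le1+\int_0^\infty\tfrac12e^{u/2}\cdot2e^{1-u}\,du=1+2e<e^2 .
\]
Jensen's inequality gives
\[
 \E\left[\frac{Y_a^2}{2v_a}-\log\frac{\pi'(a)}{\pi(a)}\Bigm|A=a\right]
 \le\log\E e^{Y_a^2/(2v_a)}\le2 .
\]
Thus \(\E[Y_a^2\mid A=a]\le4v_a+2\bar v_a\kappa_a\). Average over \(a\) and over
the cells. The last assertion is the case of a constant label.
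\end{proof}

\begin{lemma}[Chaining along partitions]
\label{lem:chain}
If \(f\in\R^n\) is \(\G\)-measurable, then
\begin{equation}
 \E\ip{\xi}{f}\le\sqrt{2H(\G)\,\E\norm f^2}.
 \label{eq:one-link}
\end{equation}
Now let \(f\) be arbitrary, let \(\G_0\subseteq\cdots\subseteq\G_T\), and put
\(\sigma_s=2^{-s}\sigma_0\) with \(\sigma_0>0\). Then
\begin{equation}
 \E\ip{\xi}{\E[f\mid\G_T]-\E[f\mid\G_0]}
 \le4\sqrt{\Lambda}
 \left(\sum_{s=0}^{T-1}\frac{D_f(\G_s)^2}{\sigma_s^2}\right)^{1/2},
 \label{eq:chain}
\end{equation}
where
\(\Lambda:=\sigma_0^2H(\G_0)+\sum_{s=1}^T\sigma_s^2\bigl(H(\G_s)-H(\G_{s-1})\bigr)\).
\end{lemma}

\begin{proof}
For a cell \(C\), let \(\mu=\E[\xi\mid C]\). By Jensen's inequality,
\(\Pp(C)e^{\norm\mu^2}\le\E e^{\ip{\mu}{\xi}}\le e^{\norm\mu^2/2}\). Hence
\(\E\norm{\E[\xi\mid\G]}^2\le2H(\G)\), and Cauchy--Schwarz gives
\eqref{eq:one-link}.

Apply \eqref{eq:one-link} to each martingale increment. The left side of
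\eqref{eq:chain} is then at most \(\sum_{s<T}\sqrt{2H(\G_{s+1})}\,D_f(\G_s)\).
Summing geometric series gives
\(\sum_{s<T}\sigma_s^2H(\G_{s+1})\le\frac{16}3\Lambda\). A second use of
Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{A bound that does not count scales}

The next proposition is used twice. Its main feature is that the features not
selected by the labels enter only through a logarithm.

\begin{proposition}[Selected linear functionals]
\label{prop:linear}
Let \(\M\) be a partition, \(w\) a random vector in a Euclidean space, and
\(A_1,\ldots,A_n\) random labels in a finite set. Let \(\varphi_{ia}\) be
\(\M\)-measurable vectors in the same space. Suppose that the random vector
\(f\in\R^n\) satisfies
\begin{equation}
 f_i(\omega')-f_i(\omega)
 \le\bigl|\ip{\varphi_{i,A_i(\omega)}}{w(\omega)-w(\omega')}\bigr|
 \label{eq:increment}
\end{equation}
whenever \(\omega,\omega'\) lie in the same cell of \(\M\). For \(K\ge2\), put
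\[
 R^2:=\E\norm w^2,
 \qquad
 V:=\E\sum_i\norm{\varphi_{i,A_i}}^2+\frac1K\,\E\sum_{i,a}\norm{\varphi_{ia}}^2 .
\]
Then, for every \(\sigma>0\),
\[
 \boxed{
 \E\ip{\xi}{f-\E[f\mid\M]}
 \lesssim
 \left(\sigma\sqrt{H(\M)}+R\right)
 \left(\frac{D_f(\M)}{\sigma}+\sqrt{V\log K}\right).}
\]
\end{proposition}

\begin{proof}
If \(R=0\) or \(V=0\), then \(f\) is constant on cells and there is nothing to
prove. Otherwise multiply \(f\) and all features by one positive constant, so
that \(V=R^2\). Both sides of the claim scale in the same way.

\medskip\noindent
\emph{The partitions.}
Let \((\lambda_l,e_l)\) be an \(\M\)-measurable orthonormal eigensystem of
\(S:=\sum_{i,a}\varphi_{ia}\varphi_{ia}^\top\). Then \(\E\tr S\le KR^2\). For
\(s\in\mathbb Z\), put \(\sigma_s=2^{-s}\sigma\) and
\[
 q_s(\lambda):=
 \begin{cases}
 0,&\lambda<\sigma_s^2,\\[1mm]
 \sigma_s^{-2}\max\left\{1,\dfrac{\lambda}{K\sigma_s^2}\right\},&\lambda\ge\sigma_s^2,
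 \end{cases}
 \qquad
 \Phi_s(u):=\sum_lq_s(\lambda_l)\ip{u}{e_l}^2 .
\]
Choose \(s_0\le0\) so that \(\sigma_{s_0}^2\) exceeds every eigenvalue in every
cell, and set \(\M_{s_0}=\M\). For \(s>s_0\), obtain \(\M_s\) from \(\M_{s-1}\) by
Lemma~\ref{lem:split}, with \(W=w\) and potential \(\Phi_s\). Write
\(w_s=\E[w\mid\M_s]\) and \(\Delta_s=w_s-w_{s-1}\).

Let \(\Pi_s\) project onto the span of the \(e_l\) with \(\lambda_l\ge\sigma_s^2\),
and define
\[
 v_s(\varphi):=\sum_{l:\lambda_l\ge\sigma_s^2}\frac{\ip{\varphi}{e_l}^2}{q_s(\lambda_l)}
 \le\sigma_s^2\norm\varphi^2 .
\]
We claim that, for \(\M\)-measurable \(\varphi\) in the range of \(\Pi_s\) and any
\(\G\supseteq\M_s\),
\begin{equation}
 Y:=\ip{\varphi}{\E[w\mid\G]-w_s}
 \quad\text{has proxy \(v_s(\varphi)\) given \(\M_s\).}
 \label{eq:lin-proxy}
\end{equation}
Indeed, let \(C\) be a cell of \(\M_s\), and suppose that
\(B=C\cap\{Y>\sqrt{uv_s(\varphi)}\}\) is nonempty. This event is
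\(\G\)-measurable, and \(\Breg_{\Phi_s}(w_B,w_C)=\Phi_s(w_B-w_C)\). By
Cauchy--Schwarz and \eqref{eq:split-stop},
\[
 uv_s(\varphi)<\ip{\varphi}{w_B-w_C}^2\le v_s(\varphi)\log\frac e{\Pp(B\mid C)} .
\]
Hence \(\Pp(B\mid C)\le e^{1-u}\). The lower tail is handled in the same way.

\medskip\noindent
\emph{The entropy.}
By \eqref{eq:split-cost} and orthogonality of martingale increments,
\(H(\M_s)-H(\M_{s-1})\le\E\Phi_s(\Delta_s)\). If
\(\lambda_l\le K\sigma_{s-1}^2\), then \(q_s(\lambda_l)\le4\sigma_s^{-2}\).
Otherwise \(q_s(\lambda_l)=16q_{s-1}(\lambda_l)\), while \eqref{eq:lin-proxy} and
Lemma~\ref{lem:select} give
\(\E[\ip{\Delta_s}{e_l}^2\mid\M]\le4/q_{s-1}(\lambda_l)\). Therefore
\begin{equation}
 \begin{aligned}
 \sum_{s>s_0}\sigma_s^2\bigl(H(\M_s)-H(\M_{s-1})\bigr)
 &\le4\sum_{s>s_0}\E\norm{\Delta_s}^2
   +64\,\E\sum_l\ \sum_{s:\,K\sigma_{s-1}^2<\lambda_l}\sigma_s^2\\
 &\lesssim R^2+\frac{\E\tr S}{K}
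 \lesssim R^2 .
 \end{aligned}
 \label{eq:lin-entropy}
\end{equation}

\medskip\noindent
\emph{The conditional variance.}
For \(s\ge1\), put \(\pi_{i,s}(a)=\Pp(A_i=a\mid\M_s)\) and
\[
 F_s:=\E\sum_{l:\lambda_l<\sigma_s^2}\lambda_l\ip{w}{e_l}^2,
 \qquad
 G_s:=\E\sum_iv_s(\varphi_{i,A_i}),
 \qquad
 J_s:=\E\sum_i\norm{\varphi_{i,A_i}}^2\log\frac{\pi_{i,s+1}(A_i)}{\pi_{i,s}(A_i)}\ge0 .
\]
Draw \(\omega,\omega'\) as in \eqref{eq:replica} for \(\M_s\), and let
\(y=w(\omega)-w_s\) and \(y'=w(\omega')-w_s\). All labels are evaluated at
\(\omega\). By \eqref{eq:replica} and \eqref{eq:increment},
\[
 D_f(\M_s)^2\le\E\sum_i\ip{\varphi_{i,A_i}}{y-y'}^2 .
\]
By \eqref{eq:lin-proxy}, \(\Pi_sw_t\to\Pi_sw\) as \(t\to\infty\). Hence
\[
 y-y'=(I-\Pi_s)y-(I-\Pi_s)y'-\Pi_sy'+\sum_{t\ge s}\Pi_s\Delta_{t+1}(\omega).
\]
We bound the contribution of each term to the mean square above.
\begin{enumerate}
\item For each of the first two terms, replace the selected label by the sum
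over all labels. Since \(\E[\ip{y}{e_l}^2\mid\M]\le\E[\ip{w}{e_l}^2\mid\M]\), the
contribution is at most \(F_s\).
\item Given \(\M_s\), the vector \(y'\) is independent of the labels. By
\eqref{eq:lin-proxy} and Lemma~\ref{lem:select}, the third term contributes at
most \(4G_s\).
\item For \(t\ge s\), the variable \(\ip{\Pi_s\varphi_{ia}}{\Delta_{t+1}}\) has
proxy \(v_t(\Pi_s\varphi_{ia})\le v_t(\varphi_{ia})\) given \(\M_t\).
Lemma~\ref{lem:select} with \(\bar v_a=\sigma_t^2\norm{\varphi_{ia}}^2\) bounds
the contribution by \(4G_t+2\sigma_t^2J_t\).
\end{enumerate}
Minkowski's inequality now gives
\[
 \frac{D_f(\M_s)}{\sigma_s}
 \lesssim\frac{\sqrt{F_s}}{\sigma_s}
 +\sum_{t\ge s}2^{s-t}\left(\frac{G_t}{\sigma_t^2}+J_t\right)^{1/2}.
\]
For every \(\lambda\ge0\),
\[
 \sum_{s:\,\sigma_s^2>\lambda}\frac{\lambda}{\sigma_s^2}\le\frac43,
 \qquad
 \sum_{s:\,\sigma_s^2\le\lambda}\min\left\{1,\frac{K\sigma_s^2}{\lambda}\right\}\lesssim\log K .
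\]
Thus \(\sum_sF_s/\sigma_s^2\lesssim R^2=V\) and
\(\sum_sG_s/\sigma_s^2\lesssim V\log K\). The \(J_s\) telescope. Using
\(p\log(1/p)\le p\log K+1/K\), we obtain
\[
 \sum_{s\ge1}J_s
 \le\E\sum_{i,a}\norm{\varphi_{ia}}^2\pi_{i,1}(a)\log\frac1{\pi_{i,1}(a)}
 \lesssim V\log K .
\]
Convolution with \((2^{-t})_{t\ge0}\) is bounded on \(\ell_2\), so
\begin{equation}
 \sum_{s\ge1}\frac{D_f(\M_s)^2}{\sigma_s^2}\lesssim V\log K .
 \label{eq:lin-var}
\end{equation}

In particular \(D_f(\M_s)\to0\). Apply Lemma~\ref{lem:chain} with \(\G_0=\M\) and
\(\G_s=\M_s\) for \(s\ge1\), and let \(T\to\infty\). Since \(\sigma_1\le\sigma_s\)
for \(s\le1\), inequality \eqref{eq:lin-entropy} gives
\(\Lambda\lesssim\sigma^2H(\M)+R^2\). Together with \eqref{eq:lin-var}, this
proves the proposition.
\end{proof}

\section{From residual forms to the risk bound}
\label{sec:upper}

We now prove Theorem~\ref{thm:rad}. We may assume that every \(x_i\) is nonzero.
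Since \((1-\varepsilon)N+\varepsilon I\in\Nn_m\), we may also restrict all suprema
to positive definite matrices. It then suffices to bound the expected
correlation for an arbitrary choice of such matrices as functions of \(\xi\).

\subsection{Two facts about conditional means}

For positive definite matrices, define the convex potential
\[
 \Phi(N_1,\ldots,N_k):=\sum_{a=1}^k\tr(N_a\log N_a-N_a+I).
\]
Since \(0\le t\log t-t+1\le|t-1|\) on \([0,2]\), we have \(0\le\Phi\le km\) on
\(\Nn_m^k\). For random \(N_1,\ldots,N_k\) and a partition \(\G\), write
\[
 r_{ia}:=r_{N_a}(x_i)\le\sqrt2,
 \qquad
 r_{ia}^{\G}:=r_{\E[N_a\mid\G]}(x_i)=\sqrt{\E[r_{ia}^2\mid\G]} .
\]

\begin{lemma}[Residuals are sub-Gaussian after splitting]
\label{lem:residual}
Let \(\M'\) be produced by Lemma~\ref{lem:split} with \(W=(N_1,\ldots,N_k)\) and
potential \(\Phi/\sigma^2\). For all \(i,a\) and all \(\G\supseteq\M'\), the
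variable \(r_{ia}^{\G}-r_{ia}^{\M'}\) has proxy \(\sigma^2\) given \(\M'\). In
particular, so does \(r_{ia}-r_{ia}^{\M'}\).
\end{lemma}

\begin{proof}
Let \(N,N'\) be positive definite, with eigensystems \((\alpha_l,u_l)\) and
\((\beta_h,u_h')\). The scalar inequality
\(\alpha\log(\alpha/\beta)\ge2\alpha(1-\sqrt{\beta/\alpha})\) gives
\[
 \begin{aligned}
 \tr(N\log N-N\log N'-N+N')
 &=\sum_{l,h}\ip{u_l}{u_h'}^2
   \left(\alpha_l\log\frac{\alpha_l}{\beta_h}-\alpha_l+\beta_h\right)\\
 &\ge\sum_{l,h}\ip{u_l}{u_h'}^2\left(\sqrt{\alpha_l}-\sqrt{\beta_h}\right)^2
 =\norm{\sqrt N-\sqrt{N'}}^2 .
 \end{aligned}
\]
The left side is the contribution of one block to \(\Breg_\Phi\). The right side
is at least \((r_N(x)-r_{N'}(x))^2\) when \(\norm x\le1\). So
\eqref{eq:split-stop} implies, for a nonempty subset \(B\) of a cell \(C\),
\[
 \left(\sqrt{\E[r_{ia}^2\mid B]}-\sqrt{\E[r_{ia}^2\mid C]}\right)^2
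 \le\sigma^2\log\frac e{\Pp(B\mid C)} .
\]
Take \(B=C\cap\{\pm(r_{ia}^{\G}-r_{ia}^{\M'})>\sigma\sqrt u\}\). This event is
\(\G\)-measurable, so if it is nonempty the left side exceeds \(\sigma^2u\).
Hence \(\Pp(B\mid C)\le e^{1-u}\) for each sign.
\end{proof}

\begin{lemma}[Whitening has bounded cost]
\label{lem:whiten}
Let \(N\in\Nn_m\) be random and positive definite, and let \(\bar N=\E N\). If
\(Z=N\) or \(Z=\sqrt N\), then
\[
 \boxed{\E\norm{\bar N^{-1/2}(Z-\E Z)}^2\le6m.}
\]
\end{lemma}

\begin{proof}
The left side equals \(\tr(\bar N^{-1}\Gamma)\), where \(\Gamma=\E(Z-\E Z)^2\).
In both cases
\[
 0\preceq\Gamma\preceq\E Z^2\preceq2\bar N,
 \qquad
 \tr\Gamma\le\E\tr(Z-I)^2\le\E\tr|N-I|\le m.
\]
Compute the trace in an eigenbasis of \(\bar N\). Since \(\bar N\in\Nn_m\), at
most \(2m\) eigenvalues lie below \(1/2\), and each contributes at most \(2\). The
others together contribute at most \(2\tr\Gamma\).
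\end{proof}

\subsection{Separating the small distances}

The square root is singular at zero, so we treat small distances separately.
Put \(\rho:=1/(2k)\). With \(\gamma\) a standard normal variable, define for
\(t\ge0\)
\[
 \psi(t):=\sqrt{\pi/2}\;\E\min\{t|\gamma|,\rho\},
 \qquad
 \chi(t):=t-\psi(t).
\]
Differentiation gives \(\chi'(t)=e^{-\rho^2/(2t^2)}\le\min\{1,t/\rho\}\). Hence
both functions are nondecreasing, and
\begin{equation}
 |\chi(t)-\chi(t')|\le|t-t'|,
 \qquad
 |\chi(t)-\chi(t')|\le\frac{|t^2-t'^2|}{\max\{t,\rho\}} .
 \label{eq:chi}
\end{equation}

\begin{proposition}[The regular part]
\label{prop:regular}
For random positive definite \(N_1,\ldots,N_k\in\Nn_m\), let
\(f_i=\chi(\min_ar_{ia})\). Then
\[
 \E\ip{\xi}{f}\lesssim\sqrt{nkm\log(2k)} .
\]
\end{proposition}

\begin{proof}
Let \(a_i\) be the first index minimizing \(r_{ia}\). For all \(\omega,\omega'\),
monotonicity of \(\chi\) gives
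\begin{equation}
 f_i(\omega')-f_i(\omega)\le\chi(r_{ia}(\omega'))-\chi(r_{ia}(\omega)),
 \qquad a=a_i(\omega).
 \label{eq:nearest}
\end{equation}

\medskip\noindent
\emph{Coarse scales.}
Let \(\G_0\) be trivial and \(\sigma_s=2^{-s}\). For \(s\ge1\), obtain \(\G_s\)
from \(\G_{s-1}\) by Lemma~\ref{lem:split} with potential \(\Phi/\sigma_s^2\). The
potentials in \eqref{eq:split-cost} telescope, so
\begin{equation}
 \sum_{s\ge1}\sigma_s^2\bigl(H(\G_s)-H(\G_{s-1})\bigr)\le km .
 \label{eq:coarse-entropy}
\end{equation}
Put \(J_t:=\sum_i\bigl(H(a_i\mid\G_t)-H(a_i\mid\G_{t+1})\bigr)\), where
\(H(\cdot\mid\cdot)\) is conditional entropy. Then \(\sum_tJ_t\le n\log k\).
Lemmas~\ref{lem:select} and~\ref{lem:residual} give, for \(t\ge1\),
\[
 \E\sum_i\left(r_{i,a_i}^{\G_{t+1}}-r_{i,a_i}^{\G_t}\right)^2
 \le\sigma_t^2(4n+2J_t).
\]
Fix \(s\ge1\), and draw \(\omega,\omega'\) as in \eqref{eq:replica} for \(\G_s\).
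Lemma~\ref{lem:residual} shows that \(r_{ia}^{\G_t}\to r_{ia}\). So, with
\(a=a_i(\omega)\),
\[
 r_{ia}(\omega')-r_{ia}(\omega)
 =\left(r_{ia}-r_{ia}^{\G_s}\right)(\omega')
 -\sum_{t\ge s}\left(r_{ia}^{\G_{t+1}}-r_{ia}^{\G_t}\right)(\omega).
\]
Given \(\G_s\), the point \(\omega'\) is independent of \(a\), so the first term
has mean square at most \(4\sigma_s^2\). By \eqref{eq:replica},
\eqref{eq:chi}, \eqref{eq:nearest} and Minkowski's inequality,
\[
 \frac{D_f(\G_s)}{\sigma_s}\lesssim\sqrt n+\sum_{t\ge s}2^{s-t}\sqrt{J_t}.
\]
Also \(D_f(\G_0)^2\le2n\). Let \(T\) be the least positive integer with
\(\sigma_T^2\le\rho^2/k\). Then \(T\lesssim\log(2k)\), and
\begin{equation}
 \sum_{s=0}^T\frac{D_f(\G_s)^2}{\sigma_s^2}
 \lesssim n(T+1)+n\log k\lesssim n\log(2k).
 \label{eq:coarse-var}
\end{equation}
Set \(\M:=\G_T\). Since \(\E\xi=0\), Lemma~\ref{lem:chain},
\eqref{eq:coarse-entropy} and \eqref{eq:coarse-var} yield
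\begin{equation}
 \E\ip{\xi}{\E[f\mid\M]}\lesssim\sqrt{nkm\log(2k)},
 \qquad
 \sigma_T^2H(\M)\le km,
 \qquad
 \frac{D_f(\M)^2}{\sigma_T^2}\lesssim n\log(2k).
 \label{eq:handover}
\end{equation}

\medskip\noindent
\emph{Fine scales.}
Put \(\bar N_a=\E[N_a\mid\M]\) and \(\bar r_{ia}=r_{ia}^{\M}\). In the Euclidean
space of \(k\)-tuples of matrices, define
\[
 w:=\left(\bar N_a^{-1/2}(N_a-\bar N_a)\right)_{a\le k}.
\]
Lemma~\ref{lem:whiten}, applied in each cell, gives \(\E\norm w^2\le6km\). Let
\(\theta_{ia}\) be the tuple with \(\bar N_a^{1/2}x_ix_i^\top\) in position \(a\)
and zeros elsewhere. Then
\[
 \ip{\theta_{ia}}{w}=r_{ia}^2-\bar r_{ia}^2,
 \qquad
 \norm{\theta_{ia}}\le\bar r_{ia}.
\]
Use the label set \([k]\times\{0,1\}\), with features
\[
 \varphi_{i,(a,0)}:=\frac{2\theta_{ia}}{\bar r_{ia}},
 \qquad
 \varphi_{i,(a,1)}:=\frac{\theta_{ia}}{\rho}.
\]
Set \(A_i=(a_i,0)\) if \(r_{i,a_i}\ge\bar r_{i,a_i}/2\), and \(A_i=(a_i,1)\)
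otherwise. Condition \eqref{eq:increment} follows from \eqref{eq:nearest} and
the second inequality in \eqref{eq:chi}.

If \(r_{ia}<\bar r_{ia}/2\), then \(\bar r_{ia}\le2|r_{ia}-\bar r_{ia}|\).
Consequently
\[
 \E\norm{\varphi_{i,A_i}}^2
 \le4+\frac4{\rho^2}\sum_{a=1}^k\E(r_{ia}-\bar r_{ia})^2
 \le4+\frac{16k\sigma_T^2}{\rho^2}\le20 .
\]
For each \(i\), the squared norms of all \(2k\) features sum to at most
\(K:=6k/\rho^2=24k^3\). Thus \(V\le21n\). Proposition~\ref{prop:linear} with
\(\sigma=\sigma_T\), together with \eqref{eq:handover}, gives
\[
 \E\ip{\xi}{f-\E[f\mid\M]}\lesssim\sqrt{km}\,\sqrt{n\log(2k)} .
\]
Add the first bound in \eqref{eq:handover}.
\end{proof}

For the remaining part we consider one matrix at a time. The bound gains a
factor of about \(\sqrt\rho\), which will pay for summing over the \(k\) matrices.

\begin{proposition}[The singular part]
\label{prop:singular}
For a random positive definite \(N\in\Nn_m\),
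\[
 \E\sum_i\xi_i\psi(r_N(x_i))\lesssim\sqrt{nm\rho\log(1/\rho)} .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:split} to the trivial partition, with the one-matrix
potential \(\Phi/\rho\), and call the result \(\M\). Write \(r_i=r_N(x_i)\),
\(\bar N=\E[N\mid\M]\) and \(\bar r_i=r_{\bar N}(x_i)\). By
\eqref{eq:split-cost} and Lemmas~\ref{lem:select} and~\ref{lem:residual},
\[
 H(\M)\le\frac m\rho,
 \qquad
 \E(r_i-\bar r_i)^2\le4\rho .
\]
Let \(g\) be a standard Gaussian vector independent of \(\xi\), and put
\[
 f_i^g:=\min\left\{\bigl|x_i^\top\sqrt N\,g\bigr|,\rho\right\},
 \qquad\text{so that}\qquad
 \psi(r_i)=\sqrt{\pi/2}\;\E_gf_i^g .
\]
Fix \(g\), and set \(w:=\bar N^{-1/2}\bigl(\sqrt N-\E[\sqrt N\mid\M]\bigr)g\). Let
\(A_i=1\) if \(f_i^g<\rho\), and \(A_i=0\) otherwise. With features
\(\varphi_{i1}=\bar N^{1/2}x_i\) and \(\varphi_{i0}=0\), condition
\eqref{eq:increment} holds.

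Bound \(\E\ip{\xi}{\E[f^g\mid\M]}\) by \eqref{eq:one-link}, and the remainder by
Proposition~\ref{prop:linear} with \(\sigma=\sqrt\rho\) and \(K=1/\rho\). Since
\(\norm{f^g}\le\rho\sqrt n\), we get
\begin{equation}
 \E\ip{\xi}{f^g}
 \lesssim\left(\sqrt m+R_g\right)\left(\sqrt{\rho n}+\sqrt{V_g\log(1/\rho)}\right),
 \label{eq:fixed-g}
\end{equation}
where \(R_g,V_g\) are the parameters of that proposition.
Lemma~\ref{lem:whiten} gives \(\E_gR_g^2\le6m\). For fixed \(\xi\), the
probability over \(g\) that \(A_i=1\) is at most \(\min\{1,\rho/r_i\}\). Hence
\[
 \E_gV_g
 \le\sum_i\E\left[\bar r_i^2\min\left\{1,\frac\rho{r_i}\right\}\right]+2\rho n
 \le\sum_i\E\left[2\rho r_i+2(\bar r_i-r_i)^2\right]+2\rho n
 \lesssim\rho n .
\]
Average \eqref{eq:fixed-g} over \(g\) and use Cauchy--Schwarz.
\end{proof}

\subsection{Assembling the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Because \(\psi\) is nondecreasing,
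\[
 \min_ar_{ia}=\chi\left(\min_ar_{ia}\right)+\min_a\psi(r_{ia}).
\]
Proposition~\ref{prop:regular} bounds the complexity of the first term. By
Lemma~\ref{lem:standard}(b) and Proposition~\ref{prop:singular}, the complexity
of the second is at most a universal constant times
\[
 k\sqrt{nm\rho\log(1/\rho)}\le\sqrt{nkm\log(2k)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write a flat as \(c+U\), where \(U\) is linear, \(c\perp U\) and \(\norm c\le1\).
Let \(\Pi\) project onto \(U^\perp\), let \(L=[\,\Pi,\,-c\,]\), and put
\(N=L^\top L\). The lifted point \(\tilde x=(x,1)/\sqrt2\) lies in the unit ball,
and
\[
 \dist(x,c+U)=\norm{\Pi x-c}=\sqrt2\,r_N(\tilde x).
\]
The nonzero eigenvalues of \(N\) are those of \(LL^\top=\Pi+cc^\top\). So \(N\) has
at most \(j+1\) zero eigenvalues, at most one eigenvalue in \((1,2]\), and all
others equal to \(1\). Thus \(N\in\Nn_{j+2}\).

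Distances lie in \([0,2]\), where \(t\mapsto t^z\) is \(z2^{z-1}\)-Lipschitz. By
Theorem~\ref{thm:rad} and Lemma~\ref{lem:standard}(a), the set \(F\) of loss
vectors on any sample satisfies
\(\Rad(F)\lesssim z2^z\sqrt{nk(j+1)\log(2k)}\). Apply
Lemma~\ref{lem:standard}(c) with \(M=2^z\).
\end{proof}

\section{From interchangeable directions to the lower bound}
\label{sec:lower}

In this section all subspaces are linear, so losses lie in \([0,1]\).

\subsection{Many exact minimizers force a large excess risk}

The following is Assouad's argument~\cite{Ts09}, arranged so that it needs no
description of the solutions that the learner might output.

\begin{lemma}[Perturbing a degenerate optimum]
\label{lem:assouad}
Let \(\kappa,\alpha\in(0,1]\), and let
\[
 P_0=(1-\kappa)P_*+\frac{\kappa}{2p}\sum_{h=1}^p(P_{h,+}+P_{h,-})
\]
be a mixture of laws on the unit ball. Put
\(\Delta_h(\U)=R_{P_{h,-}}(\U)-R_{P_{h,+}}(\U)\). Suppose that there are
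minimizers \(\U_s\) of \(R_{P_0}\), indexed by \(s\in\{-1,1\}^p\), such that
\(\E\sum_hs_h\Delta_h(\U_s)\ge\alpha p\) for uniform \(s\). Then
\[
 \boxed{
 \mathcal E_z(k,j,d,n)\ge\frac{\kappa\alpha^2}{16}\min\left\{1,\sqrt{\frac pn}\right\}.}
\]
\end{lemma}

\begin{proof}
Put \(\varepsilon=(\alpha/4)\min\{1,\sqrt{p/n}\}\). Obtain \(P_s\) from \(P_0\) by
multiplying the weight of \(P_{h,\pm}\) by \(1\pm\varepsilon s_h\). Then
\(R_{P_s}=R_{P_0}-\frac{\kappa\varepsilon}{2p}\sum_hs_h\Delta_h\). Since \(\U_s\)
minimizes \(R_{P_0}\),
\[
 R_{P_s}(\widehat\U)-R_{P_s}(\U_s)
 \ge\frac{\kappa\varepsilon}{2p}
 \sum_hs_h\left(\Delta_h(\U_s)-\Delta_h(\widehat\U)\right).
\]
If \(s,s'\) differ in one coordinate, the relative entropy of \(P_s\) with respect
to \(P_{s'}\) is at most that of the mixture weights, namely
\(\frac{\kappa\varepsilon}{p}\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2/p\).
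By Pinsker's inequality, the two laws of the sample are within total variation
\(\varepsilon\sqrt{2n/p}\le\alpha/2\). As \(|\Delta_h|\le1\), it follows that
\(\E s_h\Delta_h(\widehat\U)\le\alpha/2\) when \(s\) is uniform and the sample is
drawn from \(P_s\). The average excess risk is therefore at least
\(\kappa\varepsilon\alpha/4\).
\end{proof}

\subsection{The distribution}

Assume \(j\ge16\) and \(k\ge4\), and put
\[
 b:=\min\left\{\left\lfloor\frac j{16}\right\rfloor,
              \left\lfloor\frac{\log_2k}2\right\rfloor\right\},
 \qquad
 \nu:=\left\lfloor\frac j{16b}\right\rfloor,
 \qquad
 \ell:=b\nu,
 \qquad
 t:=j-2\ell .
\]
Then \(j/32\le\ell\le j/16\) and \(t\ge7j/8\). Choose the following mutually
orthogonal objects, whose total dimension is at most \(kj\):
\begin{itemize}
\item \emph{anchor spaces} \(L_1,\ldots,L_k\), each of dimension \(t\);
\item \emph{shared} unit vectors \(u_y\), for \(y\in Y:=[b]\times\{-1,1\}\times[\nu]\);
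\item \emph{free} unit vectors \(e_v\), for \(v\in[k\ell]\).
\end{itemize}
Let the patterns \(\theta^1,\ldots,\theta^k\) run cyclically through
\(\{-1,1\}^b\). The \(a\)-th pattern selects half of \(Y\):
\[
 Y_a:=\{(h,\theta^a_h,i):h\in[b],\ i\in[\nu]\},
 \qquad |Y_a|=\ell .
\]
Fix \(\beta\in(0,1/4]\), and let \(\eta\) be a uniform sign. An \emph{anchor point}
is \(\zeta+\beta\eta u_y\), where \(a\) is uniform in \([k]\), \(\zeta\) is uniform
on the unit sphere of \(L_a\), and \(y\) is uniform in \(Y_a\). A \emph{free point}
is \(e_v+\beta\eta u_y\), where \(v\) and \(y\in Y\) are uniform. Apart from the
stated dependence on \(a\), all choices are independent.

The law \(P_0\) draws a free point with probability \(\beta\), and an anchor point
otherwise, and divides it by \(\sqrt2\). We work with the points before this
division, and with the \emph{normalized loss} \((\dist(x,\U)/\beta)^z\). The true
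loss is \((\beta/\sqrt2)^z\) times the normalized loss.

\subsection{The shape of every minimizer}

We do not compute the minimizers of \(R_{P_0}\). An approximate description is
enough, because symmetry then supplies many exact minimizers. Below, \(o(1)\)
denotes a quantity that tends to zero as \(\beta\to0\), for fixed \(z\), uniformly
in \(k,j,d\) and in the minimizer.

\begin{lemma}[Each free direction inherits one pattern]
\label{lem:shape}
Let \(\U\) minimize \(R_{P_0}\), and let \(Q(v,y)\) be its normalized loss at
\(e_v+\beta\eta u_y\), averaged over \(\eta\). There is a map
\(a:[k\ell]\to[k]\) such that, for uniform \(v\) and \(y\), the law of \(a(v)\) is
within total variation \(o(1)\) of uniform, and
\[
 \boxed{\E\left|Q(v,y)-\one_{\{y\notin Y_{a(v)}\}}\right|=o(1).}
\]
\end{lemma}

\begin{proof}
Compare \(\U\) with the solution whose \(a\)-th subspace is spanned by \(L_a\), the
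\(u_y\) with \(y\in Y_a\), and its own group of \(\ell\) free vectors. That
solution has normalized loss \(0\) on anchor points, and mean normalized loss at
most \(1/2\) on free points. Hence the mean normalized losses of \(\U\) satisfy
\begin{equation}
 \text{anchor loss}\le\beta,
 \qquad
 \text{free loss}=\E Q(v,y)\le\frac12 .
 \label{eq:compare}
\end{equation}
Let \(\Pi_c\) project onto \(U_c\), and let \(\Xi_a\) project onto \(L_a\).

\medskip\noindent
\emph{Almost every anchor space has its own subspace.}
Put \(\tau_{ca}=\tr(\Pi_c\Xi_a)/t\), so that \(\sum_a\tau_{ca}\le j/t\le8/7\). Say
that \(U_c\) \emph{owns} \(a\) if \(\tau_{ca}>4/7\). Each subspace owns at most one
index.

Suppose that \(U_c\) does not own \(a\). Let \(g\) be standard Gaussian in \(L_a\),
and put \(M=\Xi_a\Pi_c\Xi_a\). Gaussian integration by parts and \(M^2\preceq M\)
give \(\E(g^\top Mg)^{q+1}\le(\tau_{ca}t+2q)\,\E(g^\top Mg)^q\) for integers
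\(q\ge0\). The norm and direction of \(g\) are independent. So, for \(\zeta\)
uniform on the sphere of \(L_a\),
\[
 \E\norm{\Pi_c\zeta}^{2q}
 \le\prod_{i=0}^{q-1}\frac{\tau_{ca}t+2i}{t+2i}
 \le\tau_{ca}\prod_{i=1}^{q-1}\left(1-\frac{3}{7(1+2i)}\right).
\]
Take \(q=\lceil1/\beta\rceil\). The last product is \(o(1)\), while
\((1-4\beta^2)^q=1-o(1)\). Markov's inequality gives
\[
 \Pp\bigl(\dist(\zeta,U_c)\le2\beta\bigr)\le o(1)\,\tau_{ca}.
\]
Sum over \(c\) and average over \(a\). An anchor point is therefore within
\(\beta\) of a subspace not owning its index with probability \(o(1)\). On the
other hand, put \(\varepsilon=\beta^{1/(2z)}\). By \eqref{eq:compare}, an anchor
point is within \(\varepsilon\beta\) of some subspace with probability at least
\(1-\sqrt\beta\).

It follows that all but \(o(1)k\) indices have an owner. There are only \(k\)
subspaces, so all but \(o(1)k\) indices have exactly one. Renumber the subspaces
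so that the unique owner of such an index \(a\) is \(U_a\). With probability
\(1-o(1)\) over \((a,\zeta,y)\), both points \(\zeta\pm\beta u_y\) are then within
\(\varepsilon\beta\) of \(U_a\). Their sum and difference show that \(\zeta\) and
\(u_y\) are within \(\varepsilon\) of \(U_a\). Hence
\begin{equation}
 \sum_a\tr(\Pi_a\Xi_a)\ge(1-o(1))kt,
 \qquad
 \sum_a\sum_{y\in Y_a}\norm{\Pi_au_y}^2\ge(1-o(1))k\ell .
 \label{eq:anchors}
\end{equation}

\medskip\noindent
\emph{The free directions use up the remaining dimensions.}
Let \(a(v)\) index a subspace nearest to \(e_v\). By \eqref{eq:compare} and
Jensen's inequality, a free point has mean distance at most \(\beta\) from \(\U\).
So \(\E\dist(e_v,\U)\le2\beta\), and
\begin{equation}
 \sum_v\norm{\Pi_{a(v)}e_v}^2\ge(1-2\beta)k\ell .
 \label{eq:free}
\end{equation}
The three sums in \eqref{eq:anchors} and \eqref{eq:free} are disjoint parts of
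\(\sum_a\tr\Pi_a\le k(t+2\ell)\). Since \(t\le32\ell\), the other parts satisfy
\begin{equation}
 \sum_a\sum_{y\notin Y_a}\norm{\Pi_au_y}^2
 +\sum_v\sum_{c\ne a(v)}\norm{\Pi_ce_v}^2=o(1)k\ell .
 \label{eq:leftover}
\end{equation}
Let \(n_a\) count the \(v\) with \(a(v)=a\). From \(\tr\Pi_a\le t+2\ell\) we get
\[
 n_a-\ell
 \le\bigl(t-\tr(\Pi_a\Xi_a)\bigr)
 +\sum_{y\in Y_a}\left(1-\norm{\Pi_au_y}^2\right)
 +\sum_{v:\,a(v)=a}\left(1-\norm{\Pi_ae_v}^2\right).
\]
The right sides are nonnegative and sum to \(o(1)k\ell\). Since
\(\sum_an_a=k\ell\), the law of \(a(v)\) is within \(o(1)\) of uniform.

\medskip\noindent
\emph{The loss follows the pattern.}
Draw \(v\) uniformly, and then \(y\) uniformly outside \(Y_{a(v)}\). By
\eqref{eq:leftover}, the near uniformity of \(a(v)\), and Markov's inequality,
with probability \(1-o(1)\) we have
\[
 \dist(u_y,U_{a(v)})\ge1-o(1),
 \qquad
 \norm{\Pi_ce_v}\le\tfrac12\quad(c\ne a(v)).
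\]
On this event both points \(e_v\pm\beta u_y\) are at distance at least \(1/2\) from
every \(U_c\) with \(c\ne a(v)\). If either point is nearest to such a subspace,
then \(Q(v,y)\ge\frac12(2\beta)^{-z}\ge1\). Otherwise use
\[
 \dist(e_v+\beta u_y,U_{a(v)})+\dist(e_v-\beta u_y,U_{a(v)})
 \ge2\beta\dist(u_y,U_{a(v)})
\]
and convexity of the \(z\)-th power to get \(Q(v,y)\ge1-o(1)\).

Write \(Q_0=\one_{\{y\notin Y_{a(v)}\}}\). We have shown that
\(\E(Q_0-Q)_+=o(1)\). By \eqref{eq:compare}, \(\E Q\le1/2=\E Q_0\). Therefore
\(\E|Q-Q_0|\le2\,\E(Q_0-Q)_+=o(1)\).
\end{proof}

\subsection{Permuting the free directions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let \(j\ge16\) and let \(k\) be large. The law \(P_0\) has the form in
Lemma~\ref{lem:assouad}, with \(\kappa=\beta\) and \(p=k\ell b\). The component
\(P_{(v,h),\pm}\) is the law of a rescaled free point with the given \(v\) and with
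\(y\in\{h\}\times\{\pm1\}\times[\nu]\).

A minimizer \(\U\) of \(R_{P_0}\) exists by compactness. Put
\(\widetilde\Delta_{v,h}=(\sqrt2/\beta)^z\Delta_{v,h}\). Lemma~\ref{lem:shape}
gives
\begin{equation}
 \frac1p\sum_{v,h}\left|\widetilde\Delta_{v,h}(\U)-\theta_h^{a(v)}\right|=o(1).
 \label{eq:profile}
\end{equation}
Since \(2^b\le\sqrt k\), the empirical distribution of the patterns
\(\theta^{a(v)}\) is within total variation \(o(1)+k^{-1/2}\) of uniform on
\(\{-1,1\}^b\). View a uniform \(s\in\{-1,1\}^p\) as \(k\ell\) independent rows
\(s_v\in\{-1,1\}^b\). Their empirical distribution has expected total variation
distance at most \(\sqrt{2^b/(k\ell)}\le k^{-1/4}\) from uniform. So there are
permutations \(\pi_s\) of \([k\ell]\) for which the expected fraction of \(v\) with
\(s_{\pi_s(v)}\ne\theta^{a(v)}\) is at most \(o(1)+2k^{-1/4}\).

Consider the orthogonal map that sends \(e_v\) to \(e_{\pi_s(v)}\) and fixes the
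orthogonal complement of the free vectors. It preserves \(P_0\), so it carries
\(\U\) to an exact minimizer \(\U_s\). Moreover
\(\Delta_{\pi_s(v),h}(\U_s)=\Delta_{v,h}(\U)\). By \eqref{eq:profile},
\[
 \frac1p\,\E\sum_{v,h}s_{v,h}\widetilde\Delta_{v,h}(\U_s)\ge1-o(1)-4k^{-1/4}.
\]
Fix \(\beta\) small and \(k_z\) large, depending only on \(z\), so that the right
side is at least \(1/2\) for \(k\ge k_z\). Lemma~\ref{lem:assouad} applies with
\(\alpha=\frac12(\beta/\sqrt2)^z\). Since
\(p=k\ell b\gtrsim kj\min\{j,\log(2k)\}\), this proves the theorem for
\(j\ge16\) and \(k\ge k_z\).

It remains to treat \(z\le2\) when \(j<16\) or \(k<k_z\). Then
\(\min\{j,\log(2k)\}\) is bounded, so the rate \(\min\{1,\sqrt{kj/n}\}\) suffices.
For \(z=2\) this rate was obtained in~\cite{BLST23}. Take \(\kappa=1\) and
\(p=kj\), and let the \(P_{h,\pm}\) be point masses at \(2kj\) orthonormal vectors
\(e_{h,\pm}\). For a unit vector \(e\) and \(z\le2\),
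\[
 \dist(e,\U)^z\ge\dist(e,\U)^2\ge1-\sum_a\norm{\Pi_ae}^2 .
\]
Summing over the \(e_{h,\pm}\) gives \(R_{P_0}(\U)\ge1/2\). Equality holds for the
solution \(\U_s\) obtained by dividing the vectors \(e_{h,s_h}\) into \(k\) groups
of size \(j\) and taking spans. It has \(s_h\Delta_h(\U_s)=1\) for every \(h\), so
Lemma~\ref{lem:assouad} applies with \(\alpha=1\).
\end{proof}

\section{Conclusion}

For every fixed power \(z\ge1\), order \(kj\log(2k)/\varepsilon^2\) observations
suffice to learn \(k\) subspaces of dimension \(j\) to excess risk
\(\varepsilon\). In the upper bound, the factor \(kj\) is the range of a matrix
entropy, and \(\log k\) is the entropy of the nearest index. Each is spent only
once along the chain of partitions. In the lower bound, \(kj\) counts
interchangeable directions, and \(\log k\) is the information needed to place
one of them.

The two bounds agree when \(j\ge\log(2k)\), under the hypotheses of
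Theorem~\ref{thm:lower}. Two ranges are not determined here. For
\(1\le j<\log(2k)\), our bounds differ by a factor of order
\(\sqrt{\log(2k)/j}\), because the construction has room for only \(2^{O(j)}\)
patterns. For \(z>2\), we prove no lower bound when \(k<k_z\) or \(j<16\).

\appendix

\section{Background on Rademacher averages}
\label{sec:appendix}

We record the standard facts used at the end of Section~\ref{sec:upper}.

\begin{lemma}[Contraction, minima, and symmetrization]
\label{lem:standard}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If \(\phi\) is \(L\)-Lipschitz and is applied coordinatewise, then
\(\Rad(\phi(F))\le L\Rad(F)\).
\item The set of coordinatewise minima \(\min_af^a\), with \(f^a\in F_a\), has
Rademacher average at most \(\sum_a\Rad(F_a)\).
\item Suppose that a class of losses takes values in \([0,M]\), and that its set
of loss vectors on every sample of size \(n\) has Rademacher average at most
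\(B\). Let \(Z\) be the supremum of the absolute difference between population and
empirical risk. Then
\[
 \E Z\le\frac{4B+2M\sqrt n}{n},
 \qquad
 \Pp\left(Z>\E Z+M\sqrt{\frac{\log(1/\delta)}{2n}}\right)\le\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the contraction inequality~\cite{LT91,MRT18}. Part (b) follows by
induction from (a) and \(\min\{u,v\}=\frac12(u+v-|u-v|)\).

For (c), symmetrization~\cite{LT91} gives
\(\E Z\le\frac2n\E\sup_f|\ip{\xi}{f}|\). For a fixed loss vector \(f^0\),
\[
 \sup_f|\ip{\xi}{f}|
 \le|\ip{\xi}{f^0}|+\sup_f\ip{\xi}{f-f^0}+\sup_f\ip{-\xi}{f-f^0},
\]
and the right side has expectation at most \(M\sqrt n+2B\). The tail bound is the
bounded differences inequality~\cite{MRT18}. In our application the loss is
continuous on a compact parameter set, so the supremum is measurable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC21}
G.~Appert and O.~Catoni.
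New bounds for \(k\)-means and information \(k\)-means.
arXiv:2101.05728, 2021.

\bibitem{AAV18}
A.~R.~Asadi, E.~Abbe, and S.~Verd\'u.
Chaining mutual information and tightening generalization bounds.
\emph{NeurIPS}, 2018.

\bibitem{BLL98}
P.~L.~Bartlett, T.~Linder, and G.~Lugosi.
The minimax distortion redundancy in empirical quantizer design.
\emph{IEEE Transactions on Information Theory}, 44(5), 1998.

\bibitem{BDL08}
G.~Biau, L.~Devroye, and G.~Lugosi.
On the performance of clustering in Hilbert spaces.
\emph{IEEE Transactions on Information Theory}, 54(2), 2008.

\bibitem{BLST23}
M.~S.~Bucarelli, M.~F.~Larsen, C.~Schwiegelshohn, and M.~B.~Toftrup.
On generalization bounds for projective clustering.
\emph{NeurIPS}, 2023. arXiv:2310.09127.

\bibitem{CLS25}
V.~Cohen-Addad, S.~Lattanzi, and C.~Schwiegelshohn.
Almost optimal PAC learning for \(k\)-means.
\emph{STOC}, 2025.

\bibitem{FMN16}
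C.~Fefferman, S.~Mitter, and H.~Narayanan.
Testing the manifold hypothesis.
\emph{Journal of the American Mathematical Society}, 29(4), 2016.

\bibitem{HK26}
S.~Hanneke and A.~Kontorovich.
Sharp margin-based generalization bounds for realizable SVM.
arXiv:2609.17845, 2026.

\bibitem{LT91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MRT18}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}, second edition. MIT Press, 2018.

\bibitem{Opt26}
Optimal rates for learning \(k\)-means.
Preprint, arXiv:2612.45100.

\bibitem{RZ20}
D.~Russo and J.~Zou.
How much does your data exploration overfit? Controlling bias via information
usage.
\emph{IEEE Transactions on Information Theory}, 66(1), 2020.

\bibitem{T21}
M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}, second edition.
Springer, 2021.

\bibitem{Ts09}
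A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
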